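# Sharp Bounds on Extensive Margin Effects in a Two-Factor Model with Instruments That Move Both Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordered treatment can be recoded as "any treatment" if the instrument moves only the extensive margin. Judges and similar instruments typically move doses too. This paper derives sharp bounds on extensive margin effects in the two-factor hurdle model when the instrument enters both steps and the copula of the factors is unrestricted. I assume that treatment shares vary over an open convex set and that some model with smooth densities, bounded above and away from zero, fits the data. Describing the copula by the ranks at which new participants enter makes the restrictions linear, and a scalar differential equation delivers the bounds. They are sharp at each instrument value. If the support is also closed under raising the shares of positive doses, I obtain the exact identified set for the whole effect curve, which is convex. Separately, if the factors and two outcomes are jointly normal and satisfy a rank condition, the effect is point identified even when the researcher does not assume normality.

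&nbsp;

Many instrumental variables studies of ordered treatments report the effect of receiving any treatment. Angrist and Imbens (1995), Marshall (2016) and Andresen and Huber (2021) show that this estimand is contaminated when the instrument also changes the doses of people who are treated regardless. Rose and Shem-Tov (2021) study the assumption that removes the problem, extensive margin compliers only (EMCO). They prove that EMCO and the usual instrument conditions amount to a hurdle model with two latent factors. One factor governs participation, the other governs the dose, and the instrument is absent from the second step.

That absence is hard to defend in judge designs, where recoding is common. A judge who incarcerates more often may also give longer sentences. With many judges, one could look for two who differ in whom they incarcerate but apply the same sentencing rule. Sentencing rules are not observed, however. Two judges' sentence distributions can differ because their rules differ or because they sentence different people. Separating these explanations requires the copula of the two factors, an infinite-dimensional unknown that enters the model nonlinearly.

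This paper determines what can be learned when the instrument enters both steps and the copula is unrestricted. The setting is that of marginal treatment effect analysis: all treatment shares vary continuously, and the data satisfy a smoothness and positivity condition. The key unknown is the distribution of the *entry rank*, the position in the dose ordering that a marginal participant takes among those already treated. Nonnegativity of complier densities restricts this distribution through linear inequalities, one system for each participation rate.

The main result is that these inequalities are sharp. On any open convex support, they give the sharp bounds on the extensive margin effect at each instrument value. If the support is closed under raising the shares of positive doses, then any measurable choice of solutions, one per participation rate, is generated by a single model that reproduces the data. For such supports I also characterize exactly which pairs of instrument values can share a dose rule, and so justify recoding. The inequalities can be solved by integrating one ordinary differential equation.

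Earlier work restricts either the instruments or the copula. Lee and Salanié (2018) identify marginal treatment effects in models with several thresholds once the thresholds are known. In their double hurdle model they recover the thresholds from instruments excluded from one hurdle. Closest to this paper, Kamat, Norris and Pecenco (2026) cover the sequential model studied here. Their identified set is a union of linear programs over selection primitives, which they compute by assuming that the primitives are identified up to a finite-dimensional parameter. They allow discrete instruments. I require continuous ones and take the union over all copulas. Arteaga (2023) identifies the second-step effect by holding the participation rate fixed, and Humphries et al. (2024) study when two-stage least squares isolates a single margin.

Two ingredients are borrowed. Nonnegative complier densities underlie the tests of Balke and Pearl (1997), Heckman and Vytlacil (2005), Kitagawa (2015) and Rose and Shem-Tov (2021), and the selection bounds of Honoré and Hu (2020). Entry rank distributions are the "insertion measures" that Kenyon, Král', Radin and Winkler (2020) introduced to study large permutations.

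I close with an example in which Rose and Shem-Tov's density conditions, applied direction by direction at an instrument value, exclude nothing. The sharp bounds there identify the sign of the effect.

## 1 Setting and notation

The treatment is $D\in\{0,\dots,\bar D\}$ with $\bar D\ge2$, the instrument is $Z$, and the observed outcome is $Y=Y(D)$. Outcomes may be vectors, in which case means refer to the first coordinate. Conditioning on covariates is implicit.

**Assumption 1 (Two-factor choice model).** *The vector $(U,V,Y(0),\dots,Y(\bar D))$ is independent of $Z$, and $U$ and $V$ are each uniform on $[0,1]$. There are thresholds $p(z)$ and $0=q_0\le q_1(z)\le\dots\le q_{\bar D}=1$ such that $D=D(Z)$, where*
$$D(z)=1(U\le p(z))\,S(z),\qquad S(z)=d\iff q_{d-1}(z)<V\le q_d(z).$$

Here $S(z)$ is the dose a person would receive if treated. EMCO is the case in which $q=(q_1,\dots,q_{\bar D-1})$ does not depend on $z$. The copula $C$ of $(U,V)$ is arbitrary, as is the dependence of outcomes on both factors.

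A *structure* is a latent distribution together with thresholds. It is *compatible* if it reproduces the data $Q_d(z,A)=\Pr(D=d,Y\in A\mid Z=z)$ at every $z$. The targets are
$$\tau(z)=E[Y(S(z))-Y(0)\mid U=p(z)],\qquad \omega_d(z)=\Pr(S(z)=d\mid U=p(z)).$$
Thus $\tau(z)$ is the effect of treating slightly more people under the dose rule in force at $z$. It is the marginal version of the estimand that recoding delivers under EMCO.

These objects are defined for almost every $p$. Call a structure *continuous* if each law of $(V,Y(d))$ given $U=p$ is continuous in $p$ in total variation. In a continuous structure they are defined at every $z$.

The participation rate $p$ and the cumulative shares $r_d=\Pr(0<D\le d\mid Z=z)=C(p,q_d(z))$ are observed, with $r_0=0$ and $r_{\bar D}=p$. A person's rank among participants at rate $p$ is $C(p,V)\in[0,p]$. Let
$$H_d(p,r,A)=\Pr(U\le p,\ C(p,V)\le r,\ Y(d)\in A).$$
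Since $C(p,\cdot)$ is continuous,
$$\Pr(U\le p,\ V\le v,\ Y(d)\in A)=H_d(p,C(p,v),A).\tag{1}$$
Therefore $Q_0(z,A)=\Pr(U>p,Y(0)\in A)$ and, for $d\ge1$,
$$Q_d(z,A)=H_d(p,r_d,A)-H_d(p,r_{d-1},A).\tag{2}$$
The data depend on the instrument only through the shares, so I write $z=(p,r_1,\dots,r_{\bar D-1})$.

**Assumption 2 (Continuous variation).** *The set $\mathcal Z$ of values of $z$ is open and convex in $\mathbb R^{\bar D}$.*

The set may be arbitrarily small. Let $(\underline p,\bar p)$ be the range of $p$.

**Assumption 3 (Regular data).** *In some compatible structure, each $(U,V,Y(d))$ has a density $f_d(u,v,y)$ with respect to $du\,dv\,\nu_d(dy)$, where $\nu_d$ is a probability measure with finite mean. Each $f_d$ is twice continuously differentiable in $(u,v)\in[0,1]^2$, and $f_d$, $1/f_d$ and these derivatives are bounded.*

Outcomes may be discrete or continuous, and other compatible structures need not have densities. I mark the structure in Assumption 3 with a star. From now on $H_d$ refers to it, and $h_d=\partial_rH_d$. Writing $y$ in place of $A$ denotes a density with respect to $\nu_d$.

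For $1\le k<\bar D$, the *window* $I_k(p)$ is the open interval of values that $r_k$ takes at participation rate $p$. Put $I_0=\{0\}$ and $I_{\bar D}=\{p\}$, which do not count as windows, and let $J_d(p)=I_{d-1}(p)\cup I_d(p)$.

For $d\ge1$, *gap $d$* is $[a_d,b_d]=[\sup I_{d-1},\inf I_d]$, which is empty if $a_d>b_d$. The endpoints of $I_k$ are nondecreasing in $k$, so the gaps and the union of the windows partition $[0,p]$.

## 2 Bounds without EMCO: Entry ranks and complier means

A person's entry rank is $R=C(U,V)$, her rank at the participation rate at which she is first treated. Let $c(p,r)=\Pr(R\le r\mid U=p)$.

Fix $p$ and the distribution function $c$ of a candidate law on $[0,p]$. For $0<r<p$ define
$$K^c_d(r,A)=\partial_pH_d(p,r,A)+c(r)\,h_d(p,r,A).\tag{3}$$
At the two ends, set $K_1^c(0,A)=0$ and $K^c_{\bar D}(p,A)=\frac{d}{dp}H_{\bar D}(p,p,A)$. Let
$$\mathcal C(p)=\{c:\ K_d^c(\cdot,A)\text{ is nondecreasing on }J_d(p)\text{ for all }d\ge1\text{ and all }A\}.$$

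To interpret this set, follow two people with ranks $r<r'$ as $p$ rises. Their ranks grow at rates $c(r)$ and $c(r')$. The mass of participants between them with $Y(d)\in A$ therefore changes at rate $K^c_d(r',A)-K^c_d(r,A)$. Nobody exits, so this rate cannot be negative.

The restrictions are linear in $c$. They involve only increments of $H_d$ on $J_d$, which Appendix A.1 shows are identified. Hence $\mathcal C(p)$ is a convex set determined by the data.

Let $m(z)=E[Y\mid Z=z]$ and $\iota_k(z)=-\partial m/\partial r_k$. By (2), $\iota_k$ is the average of $Y(k+1)-Y(k)$ among participants at the $k$th dose threshold. It is an intensive margin effect.

**Proposition 1.** *Under Assumptions 1–3, every compatible structure satisfies the following for almost every $p\in(\underline p,\bar p)$. A continuous one satisfies it for every such $p$.*

*(i) For each $z\in\mathcal Z$ with participation rate $p$, let $x_k=\omega_1(z)+\dots+\omega_k(z)$. Then, for $d\ge1$,*
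$$\Pr(S(z)=d,\ Y(d)\in A\mid U=p)=\partial_pQ_d(z,A)+\sum_{k=1}^{\bar D-1}x_k\,\partial_{r_k}Q_d(z,A),\tag{4}$$
*and $\Pr(Y(0)\in A\mid U=p)=-\partial_pQ_0(z,A)$. Consequently*
$$\tau(z)=\partial_pm(z)-\sum_{k=1}^{\bar D-1}x_k\,\iota_k(z).\tag{5}$$

*(ii) $c(p,\cdot)\in\mathcal C(p)$ and $c(p,r_k-)\le x_k\le c(p,r_k)$.*

*Moreover, $x_k=c(p,r_k)$ for almost every $z$, and for every $z$ in a continuous structure.*

Equation (5) can be written $\tau=\sum_d\omega_d\beta_d$, where $\beta_d$ is the derivative of $m$ in the share of dose $d$ with the other positive shares fixed. The $\beta_d$ are identified, and only the weights are unknown. Familiar models select particular weights. The single-index ordered model has everyone enter at the bottom, so $x_k=1$. Independent factors give $x_k=r_k/p$.

The main result is a converse. Call $\mathcal Z$ *upward closed* if raising the shares of positive doses never leads out of $\mathcal Z$ so long as $p<\bar p$. One example is the set of all share vectors with $\Pr(D=d\mid z)>\alpha_d$ for $d=0,\dots,\bar D$. This is a scaled copy of the simplex, of any size and location.

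**Proposition 2.** *Suppose Assumptions 1–3 hold.*

*(i) Let $\mathcal Z$ be upward closed. Let $c(p,r)$ be any measurable function with $c(p,\cdot)\in\mathcal C(p)$ for almost every $p$. Then some compatible structure has an entry rank distribution that equals $c(p,\cdot)$ on the windows for almost every $p$. Hence, up to null sets, the identified set for the function $\tau$ is the convex set of all functions*
$$z\mapsto\partial_pm(z)-\sum_kc(p,r_k)\,\iota_k(z)$$
*generated by such $c$.*

*(ii) Whether or not $\mathcal Z$ is upward closed, fix $z\in\mathcal Z$. The values of $\tau(z)$ across compatible continuous structures form an interval. Its endpoints are the infimum and supremum of $\partial_pm(z)-\sum_kc(r_k)\iota_k(z)$ over $c\in\mathcal C(p)$.*

Part (i) says that no further restriction links different participation rates, even though one population must generate the data at all of them. Sharp bounds on weighted averages of $\tau$ are then the values of an infinite-dimensional linear program in $c$.

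### 2.1 Computing the bounds

Fix $p$. For $r$ in a window, and for each nonempty gap, define
$$\Lambda(r,x)=\max_{d:\ r\in J_d(p)}\ \operatorname*{ess\,sup}_y\ \frac{-\partial_ph_d(p,r,y)-x\,\partial_rh_d(p,r,y)}{h_d(p,r,y)},$$
$$\Psi_d(x)=\operatorname*{ess\,sup}_y\ \frac{x\,h_d(p,a_d,y)-\int_{a_d}^{b_d}\partial_ph_d(p,s,y)\,ds}{h_d(p,b_d,y)}.$$

To *propagate* a value to the right, solve $x'(r)=\Lambda(r,x(r))$ inside the windows and apply $\Psi_d$ when crossing gap $d$. Given $z$, let $T_d(x)$ be the result of propagating $x$ from $r_{d-1}$ to $r_d$. This crosses gap $d$ whenever that gap is nonempty.

**Proposition 3.** *Under Assumptions 1–3, the set $\Omega(z)=\{(c(r_1),\dots,c(r_{\bar D-1})):c\in\mathcal C(p)\}$ is compact and convex. With $x_0=0$ and $x_{\bar D}=1$,*
$$\Omega(z)=\{x:\ x_d\ge T_d(x_{d-1})\text{ for }d=1,\dots,\bar D\}.$$
*On the windows, $\mathcal C(p)$ has a smallest element $\underline c$, obtained by propagating $0$ from the left. It has a largest element $\bar c$, obtained by propagating $1$ backward from the right.*

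The sharp bounds at $z$ thus solve a convex program in $\bar D-1$ variables. If the $\iota_k(z)$ share a sign, as they must when $\bar D=2$, no optimization is needed: substitute $\underline c$ and $\bar c$ into (5).

Each $x\in\Omega(z)$ also determines, through (4), the treated outcome distribution of marginal participants at each dose. Their untreated outcomes form a fraction $\omega_d$ of the identified law $-\partial_pQ_0$. Trimming that law as in Horowitz and Manski (1995), and taking the union over $\Omega(z)$, bounds the dose-specific effects.

## 3 Implications for recoding

Call $z'\in\mathcal Z$ an *EMCO partner* of $z$ if $p'>p$ and some compatible structure has $q(z')=q(z)$. In that structure, the comparison of $z'$ with $z$ has extensive margin compliers only, and recoding is valid.

**Proposition 4.** *Suppose Assumptions 1–3 hold and $\mathcal Z$ is upward closed. Fix $z\in\mathcal Z$ and $p'\in(p,\bar p)$.*

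*(i) A point $z'$ with participation rate $p'$ is an EMCO partner of $z$ if and only if an absolutely continuous path $z(s)=(s,r(s))$ in $\mathcal Z$ joins $z$ to $z'$ with $dr/ds\in\Omega(z(s))$ almost everywhere.*

*(ii) The identified set for $E[Y(S(z))-Y(0)\mid p<U\le p']$ is the set of recoded Wald ratios $(m(z')-m(z))/(p'-p)$ over these partners.*

The criterion uses the instrument values between $z$ and $z'$. A test based on the two endpoints discards that information.

### 3.1 When is the extensive margin effect point identified?

**Proposition 5.** *Suppose Assumptions 1 and 2 hold.*

*(i) Under Assumption 3, the interval in Proposition 2(ii) is a single point if and only if $\iota_k(z)=0$ for all $k$.*

*(ii) In place of Assumption 3, suppose the data come from a structure in which each $(\tilde U,\tilde V,Y(d))$ is nonsingular normal, where $\tilde U,\tilde V$ are the normal scores of $U,V$. Suppose $\operatorname{Cov}(Y(d),(\tilde U,\tilde V))$ has rank two for each $d\ge1$. Then every compatible structure, normal or not, has the true $\omega_d(z)$ and $\tau(z)$ for almost every $p$.*

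Part (i) shows that having only two factors does not in itself identify the effect. Part (ii) shows that two outcomes can substitute for excluding the instrument from the second step. It relies on the tails of the outcome distribution, so it need not imply precise estimates.

## 4 An illustration

Let $\bar D=2$ and let $\mathcal Z$ contain all interior share vectors. Let $U$ and $V$ be independent and outcomes binary, with $\Pr(Y(0)=1\mid U,V)=0.45$ and $\Pr(Y(d)=1\mid U,V)=\varphi_d(V)$. For a positive even integer $\ell$, take
$$\varphi_1(v)=0.4+0.2\sin(2\pi\ell v),\qquad\varphi_2(v)=\varphi_1(v)+0.2.$$

Consider a judge with $r_1=p/2$, and write a candidate as $c(pv)=v+\delta(v)$. Equation (5) gives $\tau=0.05-0.2\,\delta(1/2)$. The true value is $0.05$.

Rose and Shem-Tov's density conditions, applied to a small move from this judge in direction $(1,x_1)$, ask that (4) be nonnegative. The four probabilities in (4) are $0.4x_1$, $0.6x_1$, $0.6(1-x_1)$ and $0.4(1-x_1)$. Every $x_1\in[0,1]$ passes.

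For $\delta\ge0$, the differential equation of Section 2.1 is $\delta'=-1+\lambda\delta$. Here $\lambda=\varphi_2'/(1-\varphi_2)$ where the $\varphi_d$ rise and $\lambda=-\varphi_1'/\varphi_1$ where they fall. Hence
$$\bar\delta(1/2)=\int_{1/2}^1\exp\Big(-\int_{1/2}^w\lambda\Big)dw=\frac{(2\pi-1)(1-3^{-\ell})}{4\pi\ell}.$$
The last step uses that the integrand averages $4/9-2/(9\pi)$ over its first period and falls by a factor of nine in each period. By symmetry, the smallest value of $\delta(1/2)$ is $-\bar\delta(1/2)$.

For $\ell=2$ the three approaches compare as follows.

| Approach | Conclusion about $\tau$ |
|---|---|
| Single-index formula | $-0.05$ |
| Density conditions, direction by direction | $[-0.05,\ 0.15]$ |
| Sharp bounds | $[0.013,\ 0.087]$ |

As $\ell$ grows, the first two rows are unchanged and the sharp bounds shrink to the truth. Outcomes that vary along the dose ordering mark positions in it, and the movement of those marks reveals where new participants enter.

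## 5 Conclusion

In the two-factor model, extensive margin effects can be bounded without an instrument that moves only the extensive margin and without a parametric copula. With continuous variation and regular data, the sharp bounds follow from linear restrictions on entry ranks.

Three limits remain. The results require variation in all $\bar D$ shares and do not cover discrete instruments. Joint sharpness across instrument values is proved only for upward closed supports. Estimation and inference are not addressed.

## Appendix A: Proofs

Write $F_p(v)=\Pr(V\le v\mid U=p)$. Given $U=p$, we have $\{R<C(p,v)\}\subset\{V\le v\}\subset\{R\le C(p,v)\}$. So in any structure
$$c(p,C(p,v)-)\le F_p(v)\le c(p,C(p,v)).\tag{A.1}$$

Under Assumption 3, $h_d(p,r,y)$ is the ratio of $\int_0^1f_d(ps,v,y)\,ds$ to its $\nu_d$-integral, at the $v$ solving $C^*(p,v)=r$. It is therefore bounded above and away from zero. As a function of $(p,r/p)$ it has bounded derivatives up to order two. In particular, $\partial_ph_d$ and $\partial_rh_d$ are $O(1/p)$, and for fixed $p$ they are Lipschitz in $r$ uniformly in $y$.

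Differentiating (1) in the starred structure shows that $K_d^{c^*}(r,A)=\Pr^*(R\le r,Y(d)\in A\mid U=p)$. So for fixed $p$ there is $\kappa>0$ with
$$\partial_rK_d^{c^*}(r,y)\ge\kappa\quad\text{on all of }[0,p].\tag{A.2}$$

For any $c$, the total mass of the measure in (3) is $c(r)$. Also, $c\in\mathcal C(p)$ if and only if, for each $d\ge1$ and almost every $y$,
$$dc(r)\ge-\frac{\partial_ph_d+c(r)\,\partial_rh_d}{h_d}(p,r,y)\,dr\quad\text{on the windows in }J_d,\tag{A.3}$$
$$c(b_d)h_d(p,b_d,y)-c(a_d-)h_d(p,a_d,y)+\int_{a_d}^{b_d}\partial_ph_d(p,s,y)\,ds\ge0.\tag{A.4}$$
Condition (A.4) applies when gap $d$ is nonempty, and $c(0-)=0$. By right continuity, a single null set of $y$ serves for all $r$.

### A.1 Proof of Proposition 1

Take a compatible structure with copula $C$. Let $\Delta(r)$ be the difference between its $H_d(p,r,A)$ and the starred one. By (2), $\Delta(r_d)=\Delta(r_{d-1})$ for every $z$ with rate $p$.

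Since $\mathcal Z$ is open, each coordinate $r_k$ can be moved locally with the others fixed. So $\Delta$ is constant on $I_{d-1}$ and on $I_d$, and the two constants agree. Increments of $H_d$ on $J_d$ are thus identified.

Call $v$ *admissible* for $d$ at $p$ if $C(p,v)$ lies in a window contained in $J_d(p)$. Also admit $v=0$ for $d=1$ and $v=1$ for $d=\bar D$. Admissibility is an open condition in $p$. For admissible $v<v'$, (1) gives
$$\Pr(U\le p,\ v<V\le v',\ Y(d)\in A)=H_d(p,C(p,v'),A)-H_d(p,C(p,v),A).$$

Outside one null set of $p$, we may differentiate this identity for all rational admissible $v,v'$ and all $A$ in a countable generating algebra. This yields
$$\Pr(v<V\le v',\ Y(d)\in A\mid U=p)=L_d(p,v',A)-L_d(p,v,A),\tag{A.5}$$
where
$$L_d(p,v,A)=\partial_pH_d(p,C(p,v),A)+F_p(v)\,h_d(p,C(p,v),A).\tag{A.6}$$
At the ends, $L_1(p,0,A)=0$ and $L_{\bar D}(p,1,A)=\frac d{dp}H_{\bar D}(p,p,A)$. Both sides of (A.5) are finite signed measures in $A$ and are right continuous in $v$ and $v'$. So (A.5) holds for all $A$ and all admissible pairs.

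Taking $v=q_{d-1}(z)$ and $v'=q_d(z)$ and using (2) gives (4). Differentiating $Q_0$ gives the law of $Y(0)$. Taking means gives (5).

For $r$ in a window, the largest $v$ with $C(p,v)=r$ has $F_p(v)=c(p,r)$, so $L_d=K_d^c(r,\cdot)$ there. Nonnegativity of (A.5) then gives $c(p,\cdot)\in\mathcal C(p)$. The bounds on $x_k$ are (A.1). They coincide for almost every $z$ because $c(p,\cdot)$ has countably many jumps.

In a continuous structure the derivatives above exist at every $p$. Moreover, a level set of $C(p,\cdot)$ has probability zero given $U=u$ for almost every $u<p$, and hence given $U=p$. So $c(p,\cdot)$ has no jumps. ∎

### A.2 Proof of Proposition 2

I use two lemmas. The first is the insertion construction of Kenyon et al. (2020, Section 5). I include a proof that allows atoms.

**Lemma 1.** *Take any law of $(U,R)$ with $U$ uniform on $[0,1]$ and $0\le R\le U$. There is a copula $C$ such that $(U,C(U,V))$ has this law when $(U,V)\sim C$.*

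*Proof.* For $j=1,\dots,n$, draw $R_j$ independently from the law of $R$ given $(j-1)/n<U\le j/n$. Put $k_j=\max(1,\lceil nR_j\rceil)\le j$. The empirical law of $(j/n,k_j/n)$ converges weakly in probability to the target, so we can fix realizations for which it converges.

Build a list by inserting item $j$ at position $k_j$ among items $1,\dots,j$, and let $s_j$ be its final position. Let $C_n$ spread mass $1/n$ uniformly over each square $(\frac{j-1}n,\frac jn]\times(\frac{s_j-1}n,\frac{s_j}n]$. On the $j$th square, $C_n$ lies in $[(k_j-1)/n,\ k_j/n]$. So under $C_n$, the law of $(U,C_n(U,V))$ converges to the target.

By Arzelà–Ascoli, a subsequence of $C_n$ converges uniformly to a copula $C$. Along it, the same laws converge to that of $(U,C(U,V))$ under $C$. ∎

**Lemma 2.** *Let $\mu^1$ on $(u,y)$ and $\mu^2$ on $(v,y)$ be finite nonnegative measures with the same $y$-marginal. Let $t(v)$ be measurable, with $\mu^1([0,s]\times A)\ge\mu^2(\{t\le s\}\times A)$ for all $s$ and $A$. Then some nonnegative measure on $\{(u,v,y):u\le t(v)\}$ has marginals $\mu^1$ and $\mu^2$.*

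*Proof.* For almost every $y$, the conditional law of $t(v)$ stochastically dominates that of $u$. Couple the two by quantiles, and then draw $v$ given $(t(v),y)$. ∎

#### Proof of part (i)

Set $c(p,\cdot)=c^*(p,\cdot)$ for $p\notin(\underline p,\bar p)$, and let $C$ be the copula from Lemma 1. I first build signed measures that reproduce the data. I then rearrange them in the region that the data do not reveal.

*Step 1: Paths of ranks.* Throughout this step $p\in(\underline p,\bar p)$. Upward closure makes $\inf I_k(p)$ and $p-\sup I_k(p)$ nonincreasing in $p$ for each window. A path $p\mapsto C(p,v)$ has slope in $[0,1]$. Two facts follow:

- A path never leaves a window.
- A path in gap $d$ was in gap $d$ at all earlier $p$. At all later $p$ it is in gap $d$, window $d-1$ or window $d$.

Let $t_d(v)$ be the infimum of the $p$ at which the path is in window $d-1$ or window $d$, with $t_d(v)=\bar p$ if there is none. Let $\mathcal V_d$ be the set of $v$ whose path ever lies in gap $d$. The sets $\mathcal V_d$ are disjoint. The rank $C(p,v)$ lies in gap $d$ exactly when $v\in\mathcal V_d$ and $p\le t_d(v)$. Define
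$$N_d=\{(u,v):u\le t_d(v)\},\qquad B_d=N_d\cap\{v\in\mathcal V_d\}.$$
Gaps meet no window, so $B_{d'}\subset N_d$ for all $d$ and $d'$.

*Step 2: Signed measures.* Define $L_d$ by (A.6) for all $v$. Its differential in $v$ is
$$h_d\,dF_p+(\partial_ph_d+F_p\,\partial_rh_d)\,dC(p,\cdot),$$
whose total variation is bounded uniformly in $p$ and $y$. So
$$\sigma_d(du,dv,dy)=du\ d_vL_d(u,v,y)\ \nu_d(dy)$$
is a finite signed measure. Its $(u,v)$-marginal is $C$. By the chain rule,
$$\sigma_d([0,p]\times[0,v]\times A)=H_d(p,C(p,v),A).\tag{A.7}$$
It has three positivity properties.

(a) *$\sigma_d\ge0$ outside $N_d$.* By (A.1), $L_d(u,v,A)$ lies between $K^c_d(r-,A)$ and $K_d^c(r,A)$ at $r=C(u,v)$. It is also nondecreasing in $v$ on each level set of $C(u,\cdot)$. So it is nondecreasing over the preimage of any open interval on which $K^c_d$ is. This covers windows $d-1$ and $d$ when $u\in(\underline p,\bar p)$. By (A.2), it covers all $v$ for other $u$.

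(b) *The $(u,y)$-marginal $\mu_d^1$ of $\sigma_d$ on $B_d$ is nonnegative.* For $u\in(\underline p,\bar p)$, the section of $B_d$ is $\{v:C(u,v)\in[a_d,b_d]\}$. When it is nonempty, its mass is the left side of (A.4). For $u\le\underline p$, the argument in (a) gives $\sigma_d\ge0$.

(c) *The $(v,y)$-marginal of $\sigma_d$ on $N_d$ is nonnegative.* By (A.7), $\sigma_d([0,s]\times\cdot)$ is a nonnegative measure for each $s$. This proves the claim with any simple function in place of $t_d$. Now approximate $t_d$ from above.

Let $\mu^2_d$ be the marginal in (c), restricted to $\mathcal V_d$. Then
$$\mu_d^1([0,s]\times A)-\mu_d^2(\{t_d\le s\}\times A)=\sigma_d\big([0,s]\times\{v\in\mathcal V_d:t_d(v)>s\}\times A\big)\ge0.$$
Lemma 2 gives a nonnegative measure $\pi_d$, concentrated on $(u,v)\in B_d$, with marginals $\mu_d^1$ and $\mu_d^2$.

*Step 3: The structure.* Draw $(U,V)\sim C$. If $(U,V)\in B_d$, draw $(U',Y(d))$ from $\pi_d$ given $V$. If $(U,V)$ lies in no $B_d$, set $U'=U$. Draw each remaining $Y(d)$, $d\ge1$, as follows:

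- If $(U,V)\notin N_d$, use $\sigma_d$ given $(U,V)$, which is possible by (a).
- If $(U,V)\in N_d\setminus B_d$, use the marginal in (c) given $V$.

Finally, draw $Y(0)$ from its starred law given that the first factor equals $U'$. The new factors are $(U',V)$. The thresholds $q_k(z)$ are any solutions of $C(p,q_k)=r_k$.

The $u$- and $v$-marginals of $\pi_d$ are those of $C$ on $B_d$. So $U'$ is uniform, and $Q_0$ is reproduced.

*Step 4: Compatibility.* Let $\Delta_d$ be the law of $(U',V,Y(d))$ minus $\sigma_d$. Because every $B_{d'}$ lies in $N_d$, the measure $\Delta_d$ is concentrated on $N_d$. By construction its $(v,y)$-marginal is zero. Its restriction to $v\in\mathcal V_d$ also has zero $(u,y)$-marginal.

Fix $z$, and take $v>0$ with $t_d(v)>p$. Then $v\in(q_{d-1},q_d]$ if and only if $C(p,v)$ is in gap $d$, that is, if and only if $v\in\mathcal V_d$. The line $v=0$ carries no mass. Therefore
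$$\Delta_d([0,p]\times(q_{d-1},q_d]\times A)=-\Delta_d((p,1]\times(q_{d-1},q_d]\times A)=-\Delta_d((p,1]\times\mathcal V_d\times A)=0.$$
By (A.7) and (2), the structure reproduces $Q_d(z,A)$.

*Step 5: Entry ranks.* Any $v$ with $C(p,v)\in I_k(p)$ can serve as a threshold $q_k$ in Step 4. Summing over $d\le k$ shows that the copula of $(U',V)$ equals $C$ at all such $(p,v)$, and these points form an open set.

Differentiate in $p$ at rational $v$ and use right continuity. For almost every $p$, the two copulas then have the same $F_p$ on this set. So they have the same entry rank distribution on the windows. The claim about $\tau$ follows from Proposition 1. ∎

#### Proof of part (ii)

Proposition 1 shows that the bounds are valid. For sharpness, fix $z$ with rate $p$ and take $c\in\mathcal C(p)$. I approximate $c$ by a strictly feasible smooth function and then perturb the starred structure near $p$.

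On each gap of positive length, replace $c$ by the linear interpolation from $c(a_d-)$ to $c(b_d)$. This affects neither (A.3) nor (A.4). Let $J_d^\epsilon$ be the closed $\epsilon$-neighborhood of $J_d(p)$ in $[0,p]$. For small $\epsilon$ it is either one interval or two intervals separated by the *hole* $(a_d+\epsilon,b_d-\epsilon)$.

*Step 1: Smoothing.* Let $\xi$ have a smooth density supported in $[0,1]$. Let $\chi$ be smooth and nondecreasing, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. With $c=1$ beyond $p$, put
$$c_1(r)=\chi(r/\epsilon)\,E[c(r+\epsilon\xi)].$$
This function is smooth and nondecreasing, with $c_1(0)=0$ and $c_1(p)=1$. By right continuity, $c_1(r_k)\to c(r_k)$ as $\epsilon\to0$.

Let $\mathcal E$ consist of $0$, $p$ and the window endpoints. The right side of (A.3) is affine in $c(r)$, with coefficients Lipschitz in $r$. Averaging it gives $\partial_rK_d^{c_1}\ge-O(\epsilon)$ at points of $J_d^\epsilon$ farther than $2\epsilon$ from $\mathcal E$. Since $c_1$ is nondecreasing, $\partial_rK_d^{c_1}\ge-M$ everywhere, with $M$ independent of $\epsilon$.

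Choose a smooth nondecreasing $\psi$ with $\psi(0)=0$, $\psi(p)=O(\epsilon)$, and $\psi'\ge M/\inf h_d$ for all $d$ within $2\epsilon$ of $\mathcal E$. Put $c_2(r)=c_1(r)+\psi(r)-\psi(p)r/p$. Then $\partial_rK_d^{c_2}\ge-O(\epsilon)$ on all of $J_d^\epsilon$. Since $c$ is continuous at the ends of each gap of positive length, (A.4) shows that the increment of $K^{c_2}_d$ across the hole is at least $-o(1)$. All these estimates are uniform in $y$.

Let $\tilde c=(1-\theta)c_2+\theta c^*$. Fix a small $\theta>0$ and then a small $\epsilon$. By (A.2), the following are bounded below by a positive constant:

- $\tilde c'$ on $[0,p]$;
- $\partial_rK_d^{\tilde c}$ on $J_d^\epsilon$;
- the increment of $K_d^{\tilde c}$ across the hole.

Also $\tilde c(0)=0$, $\tilde c(p)=1$, and each $\tilde c(r_k)$ is as close to $c(r_k)$ as desired.

*Step 2: Densities for marginal participants.* On $J^\epsilon_d$, let $e_d(r,y)=\partial_rK_d^{\tilde c}(r,y)$. On the hole, let $e_d$ be $\tilde c'(r)$ times the ratio of the increments of $K_d^{\tilde c}(\cdot,y)$ and $\tilde c$ across the hole. Elsewhere, let $e_d=\tilde c'(r)$.

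Then $e_d$ is bounded above and away from zero, and $\int e_d\,d\nu_d=\tilde c'$. Define
$$g_d(r,y)=\int_0^re_d(s,y)\,ds-K_d^{\tilde c}(r,y).$$
This function vanishes at $r=0$, integrates to zero in $y$, and is constant in $r$ on $J_d^\epsilon$.

*Step 3: The perturbation.* Let $G_d(u,v,y)=\int_0^u\int_0^vf_d$ and $\rho(v)=C^*(p,v)$. Let $\delta(v)=(\tilde c-c^*)(\rho(v))/\rho'(v)$. This function is continuously differentiable and vanishes at $0$ and $1$.

Fix $t\in[0,1]$ and a small $\gamma>0$. Take a smooth compactly supported $\zeta$ with $\zeta(0)=0$, $\zeta'(0)=t$ and $-\gamma\le\zeta'\le1$. Put $\eta(u)=\epsilon'\zeta((u-p)/\epsilon')$. For small $\epsilon'$, the map $w_u(v)=v+\eta(u)\delta(v)$ is an increasing bijection of $[0,1]$. Define
$$\tilde G_d(u,v,y)=G_d(u,w_u(v),y)+\eta(u)\,g_d(\rho(v),y).$$

Off the support of $\eta$, this equals $G_d$. On that support, uniformly as $\epsilon'\to0$,
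$$\partial_u\partial_v\tilde G_d=f_d(p,v,y)+\eta'(u)\,\partial_v\big[\delta(v)\,\partial_vG_d(p,v,y)+g_d(\rho(v),y)\big]+o(1).$$

By (1), $\partial_vG_d(p,v,y)=h_d(p,\rho(v),y)\rho'(v)$. So the first term in the bracket is $K^{\tilde c}_d-K_d^{c^*}$, evaluated at $\rho(v)$. Also $K_d^{c^*}(\rho(v),y)=\partial_uG_d(p,v,y)$. The bracket therefore equals $\int_0^{\rho(v)}e_d-\partial_uG_d(p,v,y)$, and
$$\partial_u\partial_v\tilde G_d=(1-\eta'(u))\,f_d(p,v,y)+\eta'(u)\,e_d(\rho(v),y)\,\rho'(v)+o(1).$$
This is positive if $\gamma$ and then $\epsilon'$ are small enough.

Each $\tilde G_d$ vanishes at $u=0$ and at $v=0$, so it defines a law for $(U,V,Y(d))$. These laws share the $(U,V)$ distribution function $C^*(u,w_u(v))$, which has uniform marginals. Take the outcomes independent given $(U,V)$, and draw $Y(0)$ from its starred law given $U$. The resulting structure is continuous.

*Step 4: Compatibility.* At $z'\in\mathcal Z$ with rate $p'$, use the thresholds $\tilde q_k=w_{p'}^{-1}(q_k^*(z'))$. The implied density for dose $d$ is
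$$Q_d(z',y)+\eta(p')\big[g_d(\rho(\tilde q_d),y)-g_d(\rho(\tilde q_{d-1}),y)\big].$$

If $\eta(p')\ne0$, then $\rho(\tilde q_k)$ is within $O(\epsilon')$ of $I_k(p')$. The endpoints of $I_k$ are continuous in the participation rate because $\mathcal Z$ is convex. So for small $\epsilon'$ both arguments of $g_d$ lie in $J_d^\epsilon$, and the bracket vanishes. The structure is compatible.

Since $\eta(p)=0$ and $\eta'(p)=t$, this structure has $x_k=(1-t)c^*(r_k)+t\tilde c(r_k)$ at $z$. By (5), varying $t$, $\tilde c$ and $c$ attains every value strictly between the infimum and the supremum. ∎

### A.3 Proof of Proposition 3

The singular part of $dc$ is nonnegative. By Fubini's theorem, (A.3) for all $d$ is therefore equivalent to $dc\ge\Lambda(r,c(r))\,dr$ on the windows. Condition (A.4) says that $c(b_d)\ge\Psi_d(c(a_d-))$.

The function $\Lambda$ is uniformly Lipschitz in $x$, and $\Lambda(\cdot,0)$ is bounded and measurable. Each $\Psi_d$ is an increasing homeomorphism of $\mathbb R$. Propagation is thus well defined in both directions, and it is continuous and strictly increasing in the starting value.

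By Gronwall's inequality, any $c\in\mathcal C(p)$ stays weakly above the propagation of any of its own values. Reading $c(r_0)$ as $0$, this gives
$$c(r_d-)\ge T_d(c(r_{d-1}))\ \text{ for }d<\bar D,\qquad1\ge T_{\bar D}(c(r_{\bar D-1})).\tag{A.8}$$
So every point of $\Omega(z)$ satisfies the stated inequalities.

Conversely, suppose $x$ satisfies them. For each $d$, propagate $x_{d-1}$ from $r_{d-1}$ and jump up to $x_d$ at $r_d$. The resulting function $c$ satisfies (A.3) and (A.4), so each $K_d^c$ is nondecreasing on $J_d$.

Taking total masses shows that $c$ is nondecreasing along the windows and across the gaps, with values in $[0,1]$. Extend it by $c(a_d-)$ on each $[a_d,b_d)$, by right limits at $b_d<p$, and by $c(p)=1$. This gives an element of $\mathcal C(p)$ with $c(r_k)=x_k$. The set $\Omega(z)$ is convex because $\mathcal C(p)$ is, and compact because the $T_d$ are continuous.

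The same comparison gives $\underline c\le c\le\bar c$ on the windows for all $c\in\mathcal C(p)$. By construction, $\underline c$ satisfies every condition except possibly the one at the last gap. It satisfies that one because $\underline c\le c^*$. Likewise, $\bar c$ satisfies the condition at the first gap because $\bar c\ge c^*$. ∎

### A.4 Proof of Proposition 4

Take a compatible structure and let $r_k(s)=C(s,q_k(z))$ for $s\in[p,p']$. All positive shares are nondecreasing along this path, so it stays in $\mathcal Z$. Its velocity has coordinates $F_s(q_k(z))$ almost everywhere. By (A.1), (A.8) and monotonicity of the $T_d$, the velocity lies in $\Omega(z(s))$. This proves necessity in (i).

Let $z'$ be the endpoint of this path. By (1) and (2), using the thresholds $q(z)$ at $z'$ leaves the data unchanged. So $z'$ is a partner, and
$$m(z')-m(z)=E\big[(Y(S(z))-Y(0))\,1(p<U\le p')\big].$$
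The same identity holds for any partner, in a structure that makes it one. This proves (ii).

For sufficiency in (i), take a path as in the statement. For almost every $s\in[p,p']$, the construction in Appendix A.3 gives $c(s,\cdot)\in\mathcal C(s)$ with $c(s,r_k(s))=dr_k/ds$. It is measurable in $s$, because it solves differential equations whose coefficients and starting values are measurable in $s$. Use $c^*$ at all other $s$.

Proposition 2(i) supplies a compatible structure whose entry rank distribution agrees with $c$ on the windows. In that structure, let $\gamma_k(s)=C(s,q_k(z'))$. By (A.1) and monotonicity of the entry rank distribution,
$$(\gamma_k-r_k)\Big(\frac{d\gamma_k}{ds}-\frac{dr_k}{ds}\Big)\ge0\quad\text{almost everywhere.}$$
So $(\gamma_k-r_k)^2$ is nondecreasing. It vanishes at $p'$, and hence at $p$. Thus $C(p,q_k(z'))=r_k(p)$, and we may set $q(z)=q(z')$ without changing the data. ∎

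### A.5 Proof of Proposition 5

#### Proof of part (i)

If all $\iota_k(z)$ vanish, (5) does not depend on $x$. Otherwise take $k$ with $\iota_k(z)\neq0$. By (A.2), adding to $c^*$ a small smooth bump supported near $r_k$ gives another element of $\mathcal C(p)$. It changes the value of (5). ∎

#### Proof of part (ii)

Let stars and $H_d$ now refer to the normal structure. The derivation of (A.5) requires only two smoothness properties, both in total variation: $H_d$ must be continuously differentiable on $0<r<p$, and $H_{\bar D}(p,p,\cdot)$ must be continuously differentiable in $p$. Both hold here by Scheffé's lemma. So (4) and Proposition 1(ii) apply to any compatible structure.

Fix a $p$ at which they hold and a window $I_d(p)$. Index ranks by the normal score $v$ of the starred $V$, and let $u$ be the normal score of $p$. Use Lebesgue densities for $y$.

With $\delta=c-c^*$, we have $K_d^c=K_d^{c^*}+\delta h_d$. The densities are continuous in $y$, so this function is nondecreasing on the window for every $y$. Wherever $c$ is differentiable, it follows that
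$$\frac{\partial_vK_d^{c^*}}{h_d}+\partial_v\delta+\delta\,\partial_v\log h_d\ge0\quad\text{for all }y.\tag{A.9}$$
Writing $f$ for the normal structure's densities,
$$h_d=f(y\mid v)\,\frac{\Pr(\tilde U\le u\mid v,y)}{\Pr(\tilde U\le u\mid v)},\qquad\partial_vK_d^{c^*}=f(y\mid v)\,f(u\mid v,y)\,\frac{f(v)}{f(u)}.$$

Let $\Sigma=\operatorname{Var}(Y(d)\mid\tilde V)$, $a=\operatorname{Cov}(Y(d),\tilde U\mid\tilde V)$ and $b=\operatorname{Cov}(Y(d),\tilde V)$. The rank condition makes $a$ and $b$ linearly independent. So some vector $w$ has $a^\top\Sigma^{-1}w=0$ and $b^\top\Sigma^{-1}w=1$.

Along the line $y=tw$, the law of $\tilde U$ given $(v,y)$ does not depend on $t$. Hence the first term of (A.9) is constant in $t$, while $\partial_v\log h_d$ equals $t$ plus a constant. Letting $t\to\pm\infty$ forces $\delta=0$.

Thus $c=c^*$ almost everywhere on each window, and everywhere on it by right continuity. Since $c^*$ is continuous, $x_k=c^*(p,r_k)$. Equation (4) and the identified law of $Y(0)$ given $U$ then determine $\omega_d(z)$ and $\tau(z)$. ∎
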